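\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE\bf Random Popular Matchings with Arbitrary Weights}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Each of $n$ applicants has a positive weight and ranks all of $m\ge n$ items, independently and in uniformly random order. A matching of applicants to items is {\it popular} if no other matching defeats it in a weighted vote of the applicants. Let $P$ be the probability that a popular matching exists. Itoh and Watanabe proved that the threshold is $m\approx n^{4/3}$ for two categories of applicants, both of linear size, with weights $w_1\ge 2w_2$. They asked for an upper bound for more categories. We determine the order of the threshold for every assignment of weights. For an explicit quantity $\Lambda$, defined by counting triples and quadruples of applicants, we show that (lower bound) $P=O(e^{-c\Lambda})$ for all $m\ge n$; and (asymptotic formula) $-\ln P=(1+O(n/m))\Lambda+O((n/m)^3)$ whenever $n/m$ is below a sufficiently small constant. No constant depends on the weights or on the number or sizes of the categories. For a fixed number $k\ge2$ of categories of linear size, with fixed weights $w_1>\cdots>w_k$, the threshold is $n^{4/3}$ if $w_i\ge w_{i+1}+w_{i+2}$ for all $i\le k-2$, and it is $n^{3/2}$ otherwise. In both cases we find the limit of $P$ at the threshold.
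\medskip

\noindent{\bf Key Words:} Weighted Popular Matchings, Random Preferences, Thresholds, Large Deviations.

\section{Introduction}

Let $A$ be a set of $n$ applicants and $I$ a set of $m\ge n$ items. Every applicant $x$ has a weight $w(x)>0$ and a {\it preference list}. All lists in this paper are {\it complete and strict}, that is, they are linear orders of $I$. A {\it matching} $\M$ assigns distinct items to the applicants. It is {\it more popular} than $\M'$ if the applicants who get a better item in $\M$ outweigh those who get a better item in $\M'$. It is {\it popular} \cite{G,Me} if no matching is more popular than it. We allow applicants to stay unmatched, as their worst outcome. This does not change the set of popular matchings, since a partial matching can be completed without harming anyone.

Let $w_1>\cdots>w_k$ be the distinct weights. The {\it category} $A_i$ is the set of applicants of weight $w_i$, and $n_i=|A_i|$. In a {\it random instance}, the weights are given and the lists are independent uniformly random orders of $I$. We study the probability $P$ that a random instance has a popular matching.

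\subsection{Known Results}

Abraham, Irving, Kavitha, and Mehlhorn \cite{AIKM} characterized popular matchings for $k=1$. Mestre \cite{Me} gave a characterization and a linear time algorithm for arbitrary weights; see \cite{IKMT} for a recent extension to matroids. Afacan and B\'o \cite{AB} showed that existence is guaranteed for all preferences exactly when, with the applicants sorted by nonincreasing weight, each weight is at least the sum of all later ones.

For random instances with $k=1$, Mahdian \cite{Ma} found a phase transition at $m/n\approx1.42$, and Ruangwises and Itoh \cite{RI} treated incomplete lists. The closest work to ours is that of Itoh and Watanabe \cite{IW}. For $k=2$, $n_1=\delta n$ with a constant $0<\delta<1$, and $w_1\ge2w_2$, they proved that $P\to0$ if $m/n^{4/3}\to0$, and that $P\to1$ if $m/n^{4/3}\to\infty$. They noted that the first statement extends to $k>2$ when $w_i\ge2w_{i+1}$ for all $i$, and left the upper bound for $k>2$ open. We know of no later result on that question, on closer weights, or on the value of $P$ at the threshold.

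\subsection{Main Results}

A set of three (resp.\ four) applicants is a {\it triangle} (resp.\ {\it quadrangle}) if their weights are pairwise distinct and the largest is less than the sum of the others. Let $T_3$ and $T_4$ be the numbers of triangles and quadrangles. Let $L_i$ be the number of applicants outside $A_i$ whose weight is less than $2w_i$, and put
\[
Q=\sum_{i=1}^k\binom{n_i}{2}L_i(L_i-1),\qquad
\Lambda=\frac{T_3}{m^2}+\frac{T_4+Q}{m^3},\qquad \eps=\frac nm .
\]
The following results hold for all weights and all numbers and sizes of categories. The constants $C,c,\eps_0>0$ are absolute.
\medskip

\noindent{\bf Theorem \ref{thm-lower}:} If $m\ge n$, then $P\le Ce^{-c\Lambda}$.
\medskip

\noindent{\bf Theorem \ref{thm-main}:} If $\eps\le\eps_0$, then $|\ln P+\Lambda|\le C(\eps\Lambda+\eps^3)$.
\medskip

\noindent{\bf Corollary \ref{cor-threshold}:} Let $m\ge n$ and $m^*=n+T_3^{1/2}+Q^{1/3}$. Then $P\to0$ if $m/m^*\to0$, and $P\to1$ if $m/m^*\to\infty$.
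\medskip

Now fix $k\ge2$ and the weights, and suppose that $n_i/n\to\delta_i>0$. Corollary \ref{cor-fixed} gives explicit constants $\kappa_3,\kappa_4$ with the following properties.
\begin{itemize}
\item If $w_i\ge w_{i+1}+w_{i+2}$ for all $i\le k-2$, then $\kappa_4>0$ and $P\to e^{-\kappa_4/\alpha^3}$ for $m\sim\alpha n^{4/3}$.
\item Otherwise $\kappa_3>0$ and $P\to e^{-\kappa_3/\alpha^2}$ for $m\sim\alpha n^{3/2}$.
\end{itemize}
The first case contains the theorems of \cite{IW} and answers the question posed there. The second shows that the exponent $4/3$ is not universal: it is correct for weights $(3,2,1)$, but not for $(4,3,2)$. For $k=2$, the constant $\kappa_4$ is $\delta_1^2\delta_2^2/2$ if $w_1\ge2w_2$, and $\delta_1^2\delta_2^2$ if $w_1<2w_2$. In both cases above we also obtain the asymptotic value of $\ln P$ whenever $m/n\to\infty$, even far below the threshold.

Three difficulties arise. First, for close weights popularity depends on more than the two items per applicant that form the graph of \cite{IW}, so we use initial segments of the lists. Second, there is no bound on the size of a minimal obstruction. We show that, for any weights, the large obstructions are negligible in total. Third, containing an obstruction is not a monotone property, and $P$ may be extremely small. We therefore estimate the logarithmic derivative of the generating function of the number of obstructions. Estimating such ratios is a familiar idea from cluster expansions and from work on the absence of subgraphs in random graphs; see, e.g., \cite{SW}.

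\section{Preliminaries}

We use the $f$-items and $s$-items of \cite{AIKM,Me}. Put $R_1=I$. For $i=1,\ldots,k$ and $x\in A_i$, let $f(x)$ be the best item of $R_i$ in the list of $x$, and put $F_i=f(A_i)$ and $R_{i+1}=R_i\setminus F_i$. Let $s(x)$ be the best item of $R_{i+1}$ in the list of $x$. (If $R_{i+1}=\emptyset$, then $f$ is a bijection and $s(x)$ is not needed.) We call $x$ a {\it claimant} of $f(x)$. All claimants of an item have the same weight, and $|R_i|\ge n_i$.

\begin{df}[\cite{Me}]
A matching is {\sf well-formed} if every applicant $x$ gets $f(x)$ or $s(x)$, and every $f$-item goes to one of its claimants.
\end{df}

\begin{prop}[{\cite[Theorem 1]{Me}}]\label{prop-mestre}
For arbitrary positive weights, every popular matching is well-formed.
\end{prop}

For a well-formed matching $\M$, draw an arc $x\to y$ if $x$ prefers $\M(y)$ to $\M(x)$. Every item that $x$ prefers to $\M(x)$ is an $f$-item, and so is matched. The definitions give
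\begin{equation}\label{eq-envy}
x\to y\ \Longrightarrow\ \M(y)=f(y)\text{ and }w(y)\ge w(x),\text{ with equal weights only if }\M(x)=s(x).
\end{equation}
Thus there are no directed cycles, and the weight strictly increases along every arc of a path except possibly the first. A path $x_r\to\cdots\to x_0$ is {\it overweight} if $w(x_1)+\cdots+w(x_r)>w(x_0)$. Such a path has at least three vertices. The next lemma restates the promotion path argument of \cite{Me}.

\begin{lemma}\label{lem-path}
A well-formed matching $\M$ is popular iff it has no overweight path.
\end{lemma}
\begin{proof}
Given an overweight path, move $x_j$ to $\M(x_{j-1})$ for $j\ge1$ and leave $x_0$ unmatched. The result is more popular than $\M$.

Conversely, let $\M'$ be any matching. For each $x$ who prefers $\M'$, take the arc from $x$ to the holder of $\M'(x)$ in $\M$. These arcs form disjoint paths. The last vertex of each path has lost its item and does not prefer $\M'$, so it prefers $\M$. If no path is overweight, summing over the paths shows that $\M'$ is not more popular than $\M$.
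\end{proof}

\section{Characterization of the Obstructions}\label{sec-char}

In all statements about lists in this section, we assume $m\ge2n$. A set $S\subseteq A$, with all of $I$, forms a subinstance with its own $f$-items and $s$-items. The {\it prefix} of $x$ in $S$ is the initial segment of its list that ends at $s(x)$, computed in that subinstance. All entries of a prefix except the last are $f$-items. Hence a prefix has at most $|S|+1$ entries, and the set $J(S)$ of items occurring in prefixes satisfies $|J(S)|\le2|S|$.

Let $H_S$ be the bipartite graph on $S\cup J(S)$ that joins each applicant to the items of its prefix. We call $S$ {\it connected} if $H_S$ is connected. A {\it component} of $S$ is the set of applicants in a component of $H_S$. We call $S$ {\it bad} if its subinstance has no popular matching. The {\it pattern} of $S$ is its family of prefixes, indexed by the applicants and taken up to renaming of the items. It is a {\it tree pattern} if $H_S$ is a tree.

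By Proposition \ref{prop-mestre} and Lemma \ref{lem-path}, the pattern determines whether $S$ is bad. A set of at most two applicants always has a well-formed matching and has no path on three vertices, so it is never bad.

\begin{lemma}\label{lem-split}
Let $S$ be the disjoint union of $W$ and $W'$. Then $W$ is a union of components of $S$ iff $J(W)\cap J(W')=\emptyset$. In that case the prefixes in $S$ equal those in $W$ and $W'$, and $S$ is bad iff $W$ or $W'$ is bad.
\end{lemma}
\begin{proof}
Compare the computation of the prefixes in $S$ with their separate computation in $W$ and $W'$. Under either condition, one of the two computations yields prefixes $\pi(x)$ such that those of $W$ share no item with those of $W'$. Suppose that the two computations agree on the $f$-items of the categories before $A_i$, and let $x\in A_i\cap S$. No such $f$-item from the opposite side lies in $\pi(x)$. So both computations skip the same items of $\pi(x)$ and find the same $f(x)$. By induction all $f$-items agree, and then the same argument applies to the $s$-items. The prefixes therefore agree, and each condition implies the other.

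Now let $\M$ match all of $S$ inside $H_S$, as every popular matching does. In a competing matching, we may unmatch everyone who is worse off than in $\M$ without changing any vote. The competitor then also lies inside $H_S$, which is the disjoint union of $H_W$ and $H_{W'}$. The votes add over the two parts. So $\M$ is popular iff both of its restrictions are.
\end{proof}

It follows that $A$ is bad iff it has a bad component. We next give a condition on the weights that excludes bad trees.

\begin{df}
A set $W$ is {\sf safe} if it has a partition $\{y_1,\ldots,y_g\}\cup X\cup Z$, $g\ge0$, of the following kind. The set $X$ is nonempty and its members have a common weight $u$. The set $Z$ is empty or consists of one applicant lighter than $u$. Finally, $w(y_1)>\cdots>w(y_g)>u$ and
\begin{equation}\label{eq-safe}
w(y_j)\ge\sum_{l=j+1}^{g}w(y_l)+(1+|Z|)u\qquad(1\le j\le g).
\end{equation}
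\end{df}

\begin{lemma}\label{lem-safe}
If $W$ is safe and $H_W$ is a tree, then $W$ is not bad.
\end{lemma}
\begin{proof}
Root the tree at an item $q$. Take $q=f(z)$ if $Z=\{z\}$; take $q=f(y_g)$ if $Z=\emptyset$ and $g\ge1$; otherwise take any item. In the second case only, call $x\in X$ {\it hooked} if it ranks $q$ above $f(x)$. A hooked applicant is a child of $q$ and the parent of its own $f$-item. So an item has at most one hooked claimant.

Give the applicants outside $X$ their $f$-items. If the parent of $p\in f(X)$ is an unhooked claimant of $p$, give $p$ to that parent. Otherwise give $p$ to any claimant, unhooked if possible. Give the remaining members of $X$ their $s$-items. Then
\begin{equation}\label{eq-child}
\text{an applicant $x$ who gets $s(x)$ is a child of $f(x)$ or is hooked.}
\end{equation}
In both cases $s(x)$ is a child of $x$. Hence the assigned $s$-items are distinct and differ from the root. By definition they are not $f$-items of $W\setminus Z$. So we have a well-formed matching.

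Suppose that it has an overweight path. By (\ref{eq-envy}), the path has at most two vertices in $X\cup Z$, and it ends at some $y_j$. By (\ref{eq-safe}), $Z$ is empty and the path has two vertices in $X$. Since $w(y_g)>u$, (\ref{eq-safe}) also forces the path to contain $y_g$. It therefore begins $x'\to x\to y_g$ with $x,x'\in X$.

Here $x$ is hooked and holds $p=f(x)$, so it is the only claimant of $p$ and the parent of $p$. Thus $x'$ is a child of $p$, and $p\notin\{f(x'),q\}$. By (\ref{eq-child}), $x'$ holds $f(x')$. The arc $x'\to x$ now contradicts (\ref{eq-envy}).
\end{proof}

A {\it quartet} is a pair $(\{x,x'\},\{y,y'\})$ of two-element sets such that, for some $i$, we have $x,x'\in A_i$, while $y,y'\notin A_i$ have weights less than $2w_i$. There are $Q/2$ quartets. A {\it chain} is a sequence of distinct applicants $x_0,\ldots,x_r$, $r\ge2$, such that
\[
w(x_0)>w(x_1)>w(x_2)\ge\cdots\ge w(x_r),\qquad w(x_0)<w(x_1)+\cdots+w(x_r).
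\]

\begin{lemma}\label{lem-unsafe}
A nonempty set $W$ that contains no quartet and no chain is safe.
\end{lemma}
\begin{proof}
If a weight is repeated in $W$, let $u$ be the largest repeated weight. Otherwise let $u$ be the smallest weight. Let $X$ consist of the members of weight $u$, let $Z$ consist of the lighter ones, and let $y_1,\ldots,y_g$ be the heavier ones in decreasing order. As there is no quartet, $|Z|\le1$ and (\ref{eq-safe}) holds for $j=g$. If (\ref{eq-safe}) failed for some $j<g$, then $y_j,\ldots,y_g$ followed by $1+|Z|$ members of $X$ would be a chain.
\end{proof}

Let $U_t$ be the number of $t$-element subsets of $A$ that contain a quartet or a chain. In Subsection \ref{app-count} we prove that, for arbitrary weights,
\begin{equation}\label{eq-count}
U_t\le\frac{2^t\,n^{t-4}}{(t-4)!}\,(nT_3+Q+n^3)\qquad(t\ge4).
\end{equation}
A quadrangle forms a chain, so $T_4\le U_4$. Consequently, for all $m\ge n$,
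\begin{equation}\label{eq-Lambda}
\frac{T_3}{m^2}+\frac{Q}{m^3}\le\Lambda\le17\Bigl(\frac{T_3}{m^2}+\frac{Q}{m^3}\Bigr)+16\eps^3 .
\end{equation}

We now list the smallest bad trees. Their badness can also be read off from the algorithm of \cite{Me}; what we need is that the list is complete. The quartet patterns in which $y$ and $y'$ are both lighter than $x$ correspond to the subgraph $G_1'$ of \cite{IW}.

\begin{lemma}\label{lem-small}
{\rm(a)} A set of three applicants has exactly one bad tree pattern if it is a triangle, and none otherwise.
{\rm(b)} Let $W$ be a set of four applicants that contains no triangle. If its weights are distinct, it has exactly one bad tree pattern if it is a quadrangle, and none otherwise. If a weight is repeated, the number of its bad tree patterns is twice the number of its quartets.
\end{lemma}
\begin{proof}
We use the following observation. Suppose that a connected subgraph of a tree $H_W$ contains all of $W$. Then any other edge joins an applicant $x$ to an item of degree one, and such an item must be $f(x)$ or $s(x)$.

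First let the weights be distinct, in (a) or (b). Then $f$ is the only well-formed matching, and an overweight path on three vertices is a triangle. So the pattern is bad iff the set is a triangle or a quadrangle, respectively, and a path passes through all of its members in increasing order of weight. By the observation, exactly one tree pattern has such a path. The heaviest applicant $x$ has prefix $(f(x),s(x))$. Every other $x$ has prefix $(f(x^+),f(x),s(x))$, where $x^+$ is the next heavier applicant. All $s$-items have degree one.

A set of three applicants with a repeated weight is safe by Lemma \ref{lem-unsafe}. It remains to consider (b) with a repeated weight. Here no overweight path has strictly increasing weights, since it would be a triangle.

Take a bad tree pattern. The map $f$ is not injective, or else it would be a popular matching. Let $f(x)=f(x')=p$ and $u=w(x)$, and let $y,y'$ be the other two applicants. By Lemma \ref{lem-safe}, $W$ is not safe. So neither $y$ nor $y'$ has weight $u$, by Lemma \ref{lem-unsafe}. Also,
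\begin{equation}\label{eq-not}
\text{$y$ and $y'$ do not have two different weights larger than $u$.}
\end{equation}
Indeed, if $w(y)>w(y')>u$, the absence of triangles gives $w(y)\ge w(y')+u$, and $W$ is safe.

Suppose that $f(y)=f(y')=q$. Exchanging the two pairs if necessary, assume $w(y)<u$. As $H_W$ has no cycle, we may assume $s(x')\ne q$. Give $p$ to $x$ and $s(x')$ to $x'$. The paths $y,q,y'$ and $p,x',s(x')$ of $H_W$ are disjoint, so at most one edge joins $\{y,y'\}$ to $\{p,s(x')\}$. If one of $y,y'$ is adjacent to $s(x')$, give it $q$. Otherwise give $q$ to one that is not adjacent to $p$. The other takes its $s$-item. This matching is well-formed, and no arc leaves the holder of $p$ or of $q$. By (\ref{eq-envy}) and Lemma \ref{lem-path} it is popular, a contradiction.

Hence $f(y)\ne f(y')$, and there are only two candidates for a well-formed matching. The assignment $\M_x$ gives $s(x')$ to $x'$ and gives the others their $f$-items; $\M_{x'}$ is symmetric. Say that $y$ {\it blocks} $x$ if
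\[
\bigl[w(y)<u\text{ and }f(y)=s(x')\bigr]\quad\text{or}\quad
\bigl[u<w(y)<2u\text{ and $x$ ranks $f(y)$ above }p\bigr],
\]
and similarly for the other pairs. In the first case $\M_x$ is not a matching. In the second, if it is a matching, it has the overweight path $x'\to x\to y$.

Conversely, suppose that nobody blocks $x$. Then $\M_x$ is a well-formed matching. An overweight path would begin with an arc between equal weights, which can only be $x'\to x$. By (\ref{eq-not}) it would have just one more vertex, and that vertex would block $x$. So $\M_x$ is popular.

Thus both $x$ and $x'$ are blocked. One applicant cannot block both, since its $f$-item would lie on a cycle with $x,p,x'$. So $(\{x,x'\},\{y,y'\})$ is a quartet, and blocking is one of the two bijections between its pairs.

Finally, fix a quartet and a bijection. By the observation, at most one tree pattern realizes them, namely the following. The prefixes of $y$ and $y'$ have two entries. The prefix of $x$ starts with the $f$-item of its blocker if that blocker is heavier than $x$. Next comes $p$. The last entry is the $f$-item of the blocker of $x'$ if that blocker is lighter than $x$, and otherwise a new item. The prefix of $x'$ is symmetric. The items $p,f(y),f(y')$ are distinct, and all other items have degree one. This is indeed a bad tree pattern, and it determines the quartet and the bijection.
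\end{proof}

\section{Lower Bounds for the Weighted Popular Matching Problem}

This section assumes only $m\ge n$. Given the $f$-items of the heavier categories, those of $A_i$ are independent and uniform on $R_i$. Let $\sigma_i$ and $\rho_i$ be the numbers of items of $F_i$ with exactly one and exactly two claimants. In Subsection \ref{app-bins} we prove that, for an absolute constant $0<c_0<1$ and all $0\le a\le1$,
\begin{equation}\label{eq-bins}
\E_i\bigl[e^{-a\sigma_i}\bigr]\le e^{-c_0an_i},\qquad
\E_i\bigl[e^{-a\rho_i}\bigr]\le\exp\Bigl(-\frac{c_0a}{m}\binom{n_i}{2}\Bigr),
\end{equation}
where $\E_i$ denotes expectation given the $f$-items of $A_1,\ldots,A_{i-1}$.

\begin{thm}\label{thm-lower}
There are absolute constants $C,c>0$ such that $P\le Ce^{-c\Lambda}$ for all $m\ge n$ and all positive weights.
\end{thm}
\begin{proof}
Given the whole map $f$, the lists are independent. The list of $x\in A_i$ is uniform subject to $f(x)$ being its best item in $R_i$. So each item outside $R_i$ heads this list with probability $1/m$, and $s(x)$ is uniform on $R_{i+1}$. We bound $P$ first in terms of $T_3$ and then in terms of $Q$.

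\smallskip\noindent{\it Triangles.}
Color the categories red and blue so that at least $T_3/4$ triangles have a red middle member and a blue lightest member. A random coloring achieves this on average. For $j<i$ with $A_i$ red, let $m\gamma_{ji}$ be the number of blue applicants $z$ with $w_j-w_i<w(z)<w_i$. Put $\gamma_{ji}=0$ if $A_i$ is blue. Then $0\le\gamma_{ji}\le1$ and $\sum_{j<i}\gamma_{ji}n_jn_i\ge T_3/(4m)$.

Suppose that a red $y\in A_i$ is the only claimant of $f(y)$, and that its list is headed by an item of $F_j$ with $j<i$. Suppose also that $f(y)$ heads the list of some $z$ counted in $\gamma_{ji}$. Then every well-formed matching has an overweight path $z\to y\to x$ with $x\in A_j$, so no popular matching exists.

Condition on $f$. For each red sole claimant $y\in A_i$, put $Y_y=\gamma_{ji}$ if its list is headed by an item of $F_j$ with $j<i$, and $Y_y=0$ otherwise. Given also the red lists, the blue applicants complete the above configuration independently, with probabilities that sum to $\sum_yY_y$. So none does with probability at most $\exp(-\sum_yY_y)$.

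Given $f$, the $Y_y$ are independent and lie in $[0,1]$, and $Y_y$ has mean at least $\sum_{j<i}\gamma_{ji}\sigma_j/m$. Using $e^{-t}\le1-t/2$ on $[0,1]$, we obtain
\[
P\le\E\bigl[e^{-\Psi(\sigma_1,\ldots,\sigma_k)}\bigr],\qquad
\Psi(\sigma_1,\ldots,\sigma_k)=\frac1{2m}\sum_{j<i}\gamma_{ji}\sigma_j\sigma_i .
\]
On the box $0\le\sigma_i\le n_i$, the function $\Psi$ is affine in each variable, with slope in $[0,1]$. We may therefore apply (\ref{eq-bins}) for $i=k,k-1,\ldots,1$ in turn, each time replacing $\sigma_i$ by $c_0n_i$. This gives
\begin{equation}\label{eq-tri}
P\le\exp\bigl(-c_0^2T_3/(8m^2)\bigr).
\end{equation}

\smallskip\noindent{\it Quartets.}
Put $\mu=Q/m^3$ and $K=\{i:L_i\ge\mu\}$. The indices outside $K$ contribute at most $\mu n^3/2\le Q/2$ to $Q$. Let $\ell_i$ be the number of distinct $f$-items of the applicants counted by $L_i$.

Reveal the $f$-items one at a time, in order of nonincreasing weight. Since $|R_j|\ge n_j$, each of the first $\lceil n_j/2\rceil$ members of $A_j$ claims a new item with conditional probability at least $1/2$. So $\ell_i$ stochastically dominates a binomial variable with parameters $\lceil L_i/2\rceil$ and $1/2$. The Chernoff bound gives $\Pr[\ell_i<L_i/8]\le e^{-L_i/32}$. As $L_i\ge k-i$,
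\[
\Pr[\ell_i<L_i/8\text{ for some }i\in K]\le e^{-\mu/64}\sum_{i=1}^ke^{-(k-i)/64}\le65e^{-\mu/64}.
\]

Condition on a map $f$ outside this event. Let $i\in K$, and let $p\in F_i$ have exactly two claimants. If both of their $s$-items are $f$-items of lighter applicants, there is no well-formed matching. If both of their lists are headed by $f$-items of applicants with weights in $(w_i,2w_i)$, then every well-formed matching has an overweight path that starts with the two claimants.

At least $L_i/16$ items are of one of these two kinds. So one of the two events has probability at least $(L_i/(16m))^2$. The events for different items $p$ are independent. Applying (\ref{eq-bins}) category by category, we get
\begin{equation}\label{eq-quart}
P\le65e^{-\mu/64}+\E\Bigl[\exp\Bigl(-\sum_{i\in K}\frac{\rho_iL_i^2}{256m^2}\Bigr)\Bigr]
\le65e^{-\mu/64}+e^{-c_0\mu/512}.
\end{equation}
By (\ref{eq-Lambda}), one of $T_3/m^2$ and $\mu$ is at least $(\Lambda-16)/34$. The theorem follows from (\ref{eq-tri}) and (\ref{eq-quart}).
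\end{proof}

\section{Upper Bounds and Exact Asymptotics}

Until the end of the proof of Theorem \ref{thm-main}, we assume $\eps\le\eps_0$, where $\eps_0\le1/32$ is a sufficiently small absolute constant. The constants implied by $O(\cdot)$ there are absolute. In Subsection \ref{app-pattern} we prove that, for an absolute constant $C_1$ and every set $W$ of $t$ applicants,
\begin{equation}\label{eq-conn}
\Pr[H_W\text{ is connected}]\le\frac{C_1^t\,t!}{m^{t-1}},\qquad
\Pr[H_W\text{ is connected and not a tree}]\le\frac{C_1^t\,t!}{m^{t}} .
\end{equation}
We also show there that, for $t\le4$, each tree pattern has probability $(1+O(1/m))m^{1-t}$. Define
\[
\beta_t=\sum_{W\subseteq A,\ |W|=t}\Pr[W\text{ is connected and bad}].
\]
The first lemma expresses $\ln P$ through these sums. It does not require them to be small.

\begin{lemma}\label{lem-log}
There is an absolute constant $C_2$ such that
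\[
\sum_t\beta_te^{-C_2\eps t}\le-\ln P\le\sum_t\beta_te^{C_2\eps t}.
\]
\end{lemma}
\begin{proof}
Let $N(S)$ be the number of bad components of $S$. For $0\le\theta\le1$, put $\phi_S(\theta)=\E[\theta^{N(S)}]$, with $0^0=1$. Then $\phi_\emptyset=1$, $\phi_A(1)=1$, and $\phi_A(0)=P$.

Let $W\subseteq S$, and let $\mathcal D$ be the event that $J(W)\cap J(S\setminus W)=\emptyset$. Condition on the pattern of $W$ and on the lists of $S\setminus W$. Then $J(W)$ is a uniformly random set of a given size at most $2|W|$, and $J(S\setminus W)$ is a fixed set of size at most $2n$. So $\mathcal D$ has conditional probability at least
\[
\Bigl(1-\frac{2n}{m-2n}\Bigr)^{2|W|}\ge e^{-8\eps|W|}.
\]
Hence, for any event $\mathcal E$ determined by the pattern of $W$,
\begin{equation}\label{eq-key}
e^{-8\eps|W|}\Pr[\mathcal E]\,\phi_{S\setminus W}
\le\E\bigl[\one_{\mathcal E}\one_{\mathcal D}\,\theta^{N(S\setminus W)}\bigr]
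\le\Pr[\mathcal E]\,\phi_{S\setminus W}.
\end{equation}
By Lemma \ref{lem-split}, $W$ is a component of $S$ iff $W$ is connected and $\mathcal D$ holds. In that case $N(S)=N(S\setminus W)+\one_{W\text{ is bad}}$.

Taking $W=\{x\}$ gives $\phi_S\ge e^{-8\eps}\phi_{S\setminus\{x\}}$. In particular, every $\phi_S$ is positive on $[0,1]$. For a bound in the other direction, sum over the possible components $W$ of $x$. Using (\ref{eq-key}), the inequality just proved, and (\ref{eq-conn}), we get
\begin{align*}
\phi_S&\le\sum_{x\in W\subseteq S}\Pr[W\text{ is connected}]\,\phi_{S\setminus W}\\
&\le\phi_{S\setminus\{x\}}\Bigl(1+\sum_{t\ge2}tC_1^t\bigl(\eps e^{8\eps}\bigr)^{t-1}\Bigr)
=(1+O(\eps))\,\phi_{S\setminus\{x\}} .
\end{align*}
Removing applicants one at a time gives $\phi_{A\setminus W}/\phi_A=e^{O(\eps|W|)}$, uniformly in $W$ and $\theta$. Finally,
\[
\phi_A'(\theta)=\sum_{W}\E\bigl[\one_{W\text{ is a bad component of }A}\ \theta^{N(A\setminus W)}\bigr].
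\]
Apply (\ref{eq-key}) with $\mathcal E$ the event that $W$ is connected and bad. It follows that $\phi_A'/\phi_A$ lies between the two sums in the statement. Integrate over $0\le\theta\le1$.
\end{proof}

\begin{thm}\label{thm-main}
There are absolute constants $C,\eps_0>0$ such that, whenever $\eps=n/m\le\eps_0$, for all positive weights,
\[
|\ln P+\Lambda|\le C(\eps\Lambda+\eps^3).
\]
\end{thm}
\begin{proof}
We have $\beta_1=\beta_2=0$. By (\ref{eq-conn}), the patterns that are not trees contribute at most $(C_1\eps)^t$ to $\beta_t$. Lemma \ref{lem-small}(a) then gives
\[
\beta_3=\frac{T_3}{m^2}+O(\eps\Lambda+\eps^3).
\]
At most $nT_3$ sets of four applicants contain a triangle. They contribute $O(nT_3/m^3)=O(\eps\Lambda)$ both to $\beta_4$ and to $(T_4+Q)/m^3$. Applying Lemma \ref{lem-small}(b) to the other sets, we get
\[
\beta_4=\frac{T_4+Q}{m^3}+O(\eps\Lambda+\eps^4).
\]
Let $t\ge5$. By Lemmas \ref{lem-safe} and \ref{lem-unsafe}, at most $U_t$ sets of size $t$ have a bad tree pattern. Since $(nT_3+Q+n^3)/m^3\le\Lambda+\eps^3$, Inequalities (\ref{eq-count}) and (\ref{eq-conn}) give
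\[
\beta_t\le t^4(2C_1)^t\eps^{t-4}(\Lambda+\eps^3)+(C_1\eps)^t .
\]
For small $\eps_0$, it follows that $\sum_{t\ge5}\beta_te^{C_2\eps t}=O(\eps\Lambda+\eps^4)$. Lemma \ref{lem-log} completes the proof.
\end{proof}

\begin{cor}\label{cor-threshold}
Consider any sequence of random instances with $m\ge n$, in which the weights and categories may vary. Put $m^*=n+T_3^{1/2}+Q^{1/3}$. If $m/m^*\to0$, then $P\to0$. If $m/m^*\to\infty$, then $P\to1$.
\end{cor}
\begin{proof}
In the first case $T_3/m^2+Q/m^3\to\infty$, since $n\le m$. Apply Theorem \ref{thm-lower}. In the second case $\eps\to0$, and $\Lambda\to0$ by (\ref{eq-Lambda}). Apply Theorem \ref{thm-main}.
\end{proof}

\begin{cor}\label{cor-fixed}
Fix $k\ge2$ and $w_1>\cdots>w_k>0$. Let $n\to\infty$ with $m\ge n$ and $n_i/n\to\delta_i>0$, and put
\begin{align*}
\kappa_3&=\sum_{\substack{h<i<j\\ w_h<w_i+w_j}}\delta_h\delta_i\delta_j,\\
\kappa_4&=\sum_{\substack{h<i<j<l\\ w_h<w_i+w_j+w_l}}\delta_h\delta_i\delta_j\delta_l
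+\frac12\sum_{i}\delta_i^2\Bigl(\sum_{j\ne i,\ w_j<2w_i}\delta_j\Bigr)^2 .
\end{align*}
\begin{enumerate}
\item[\rm(a)] Suppose that $w_i\ge w_{i+1}+w_{i+2}$ for all $i\le k-2$. Then $\kappa_4>0$, and $-\ln P\sim\kappa_4n^4/m^3$ whenever $m/n\to\infty$. If $m/n^{4/3}\to\alpha\in[0,\infty]$, then $P\to e^{-\kappa_4/\alpha^3}$.
\item[\rm(b)] Otherwise $\kappa_3>0$, and $-\ln P\sim\kappa_3n^3/m^2$ whenever $m/n\to\infty$. If $m/n^{3/2}\to\alpha\in[0,\infty]$, then $P\to e^{-\kappa_3/\alpha^2}$.
\end{enumerate}
The limits are read as $0$ for $\alpha=0$ and as $1$ for $\alpha=\infty$.
\end{cor}
\begin{proof}
We have $T_3=(\kappa_3+o(1))n^3$ and $T_4+Q=(\kappa_4+o(1))n^4$. The term $i=1$ shows that $\kappa_4>0$. If $h<i<j$ and $w_h<w_i+w_j$, then $w_h<w_{h+1}+w_{h+2}$. Hence $T_3=0$ in case (a), while $\kappa_3>0$ in case (b).

If $\eps\to0$, then $\Lambda$ is asymptotic to the stated expression and $\eps^3=o(\Lambda)$. So Theorem \ref{thm-main} gives $-\ln P\sim\Lambda$. This also yields the limits for $\alpha>0$. For $\alpha=0$ we have $\Lambda\to\infty$, and Theorem \ref{thm-lower} applies.
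\end{proof}

\section{Concluding Remarks}

For complete and strict random lists and arbitrary weights, we have shown that the threshold has order $n+T_3^{1/2}+Q^{1/3}$ (Corollary \ref{cor-threshold}), and we have estimated $\ln P$ when $n/m$ is small (Theorem \ref{thm-main}). Since the estimates are uniform, they also cover cases far from that of \cite{IW}.
\begin{itemize}
\item If $m/n^{3/2}\to\infty$, then $P\to1$ whatever the weights are, because $T_3\le n^3$ and $Q\le n^4$.
\item If the weights are $1,2,\ldots,n$, then $T_3\sim n^3/12$. So $P\to e^{-1/(12\alpha^2)}$ for $m\sim\alpha n^{3/2}$.
\item For two categories of any sizes $n_1,n_2\ge2$ and any two weights, the threshold has order $n+(n_1n_2)^{2/3}$. It is superlinear exactly when $\min(n_1,n_2)/\sqrt n\to\infty$.
\end{itemize}
Our results do not determine the limit of $P$ when $m/n$ and $\Lambda$ are both bounded. That range contains the transition found by Mahdian \cite{Ma}. It would be interesting to know how that transition changes when about $\sqrt n$ applicants receive a different weight.

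\appendix
\section{Proofs of Inequalities}

\subsection{Proof of Inequality (\ref{eq-count})}\label{app-count}

Put $D=nT_3+Q+n^3$. Given a chain, take its shortest initial segment $x_0,\ldots,x_r$ that is itself a chain. Either it is a triangle, or $r\ge3$ and
\begin{equation}\label{eq-tight}
w(x_2)+\cdots+w(x_{r-1})\le w(x_0)-w(x_1)<w(x_2)+\cdots+w(x_r).
\end{equation}
For fixed $r\ge3$, we count the underlying sets of the chains that satisfy (\ref{eq-tight}).

Fix the set $Y=\{x_2,\ldots,x_r\}$. Let $z$ be a lightest member of $Y$, let $u=w(z)$, and let $v$ be the largest weight in $Y$. Let $b_j$ be the number of applicants heavier than $v$ whose weight lies in $[ju,(j+1)u)$. By (\ref{eq-tight}), $w(x_0)-w(x_1)$ lies in a fixed half-open interval of length $u$. So the indices of the intervals containing $w(x_0)$ and $w(x_1)$ differ by one of three fixed integers. By the Cauchy--Schwarz inequality, there are at most $3\sum_jb_j^2$ choices for $(x_0,x_1)$.

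Two applicants counted by the same $b_j$ either have equal weights or form a triangle with $z$. Let $\tau(z)$ be the number of triangles whose lightest member is $z$. Then
\[
\sum_jb_j^2\le2\tau(z)+\sum_{i:\,w_i>v}n_i^2 .
\]
Now sum over $Y$. If $w_i>v$, all members of $Y$ are counted by $L_i$. Using $n_i^2=2\binom{n_i}{2}+n_i$, we find that the number of underlying sets is at most
\[
6T_3\binom{n}{r-2}+3\sum_in_i^2\binom{L_i}{r-1}
\le\frac{6T_3n^{r-2}}{(r-2)!}+\frac{6Qn^{r-3}+3n^r}{(r-1)!}
\le\frac{6Dn^{r-3}}{(r-2)!}.
\]
A set of size $j$ lies in at most $n^{t-j}/(t-j)!$ sets of size $t$. Adding the triangles and the quartets, we obtain
\begin{align*}
U_t&\le\frac{T_3n^{t-3}}{(t-3)!}+\frac{Qn^{t-4}}{(t-4)!}
+\sum_{r=3}^{t-1}\frac{6Dn^{t-4}}{(r-2)!\,(t-r-1)!}\\
&\le(1+6\cdot2^{t-3})\frac{Dn^{t-4}}{(t-4)!}\le\frac{2^tDn^{t-4}}{(t-4)!}.
\end{align*}

\subsection{Proof of Inequalities (\ref{eq-bins})}\label{app-bins}

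Throw $\nu$ balls independently and uniformly into $R\ge\nu$ bins. Fix $h\in\{1,2\}$, and let $X$ be the number of bins with exactly $h$ balls. For $0\le\theta\le1$, let $\Pr_\theta$ be the distribution with density proportional to $e^{-\theta X}$.

Moving one ball changes $X$ by at most $2$. So under $\Pr_\theta$, given all the other balls, the probabilities that a ball lies in any two given bins differ by a factor of at most $B=e^2$. Each bin thus has conditional probability between $1/(BR)$ and $B/(B+R-1)$. By averaging, these bounds also hold given any subset of the other balls.

Fix $h$ balls and reveal them first. They share a bin with probability at least $(BR)^{1-h}$. There are at most $R-1$ other balls. If there are any, they all avoid this bin with conditional probability at least $(1+B/(R-1))^{-(R-1)}\ge e^{-B}$. With $c_0=e^{-B}/B$, the mean of $X$ under $\Pr_\theta$ is therefore at least $c_0\binom{\nu}{h}R^{1-h}$. That is,
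\[
-\frac{d}{d\theta}\ln\E\bigl[e^{-\theta X}\bigr]\ge c_0\binom{\nu}{h}R^{1-h}.
\]
Integrate from $0$ to $a$, and take $\nu=n_i$ and $R=|R_i|\le m$.

\subsection{Proof of Inequalities (\ref{eq-conn})}\label{app-pattern}

Write $(m)_d=m(m-1)\cdots(m-d+1)$. Consider a pattern on $t$ applicants with $v\le2t$ items and prefix lengths $d_x$, and put $r=\sum_xd_x-v$. Its graph has $t+v$ vertices and $v+r$ edges. If the graph is connected, then $r\ge t-1$, with equality iff it is a tree.

The computation of the $f$-items and $s$-items reads only the prefixes. So the pattern occurs iff, under some naming of its items, the lists begin with its sequences. Different namings give disjoint events, and the probability of the pattern is exactly
\[
(m)_v\Big/\prod_x(m)_{d_x}.
\]
For a tree pattern with $t\le4$, this is $(1+O(1/m))m^{1-t}$. In general $d_x\le n+1$, so $(m)_{d_x}\ge(m/2)^{d_x}$ and the probability is at most $2^{v+r}m^{-r}$.

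To count patterns, concatenate the prefixes into a word of length $v+r$. The pattern is determined by the positions where prefixes end, the $r$ positions that repeat an earlier item, and the item repeated at each of those positions. So there are at most $4^{v+r}(2t)^r$ patterns with given $v$ and $r$. Since $16t/m\le1/2$,
\[
\Pr[r\ge r_0]\le\sum_{v\le2t}8^v\sum_{r\ge r_0}\Bigl(\frac{16t}{m}\Bigr)^r
\le4\cdot64^t\Bigl(\frac{16t}{m}\Bigr)^{r_0}.
\]
Take $r_0=t-1$ and $r_0=t$, and use $t^t\le e^t\,t!$. This gives (\ref{eq-conn}) with $C_1=4096e$.

\end{document}
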